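# The limit of generalized monotonicity for Equilibrium Problems: a dichotomy for pointwise first-order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotonicity-type conditions that are imposed pointwise on the value and the Jacobian of the diagonal gradient of a smooth Equilibrium Problem, and that have four invariance properties. If such a condition implies the classical first-order test for quasimonotonicity wherever the diagonal gradient is nonzero, then $O(n\log(2/\varepsilon))$ evaluations give an $\varepsilon$-solution. Otherwise, for large $n$ and small $\varepsilon$, every randomized algorithm needs more than $\frac12\min\{e^{n/400},\varepsilon^{-c}\}$ evaluations, where $c>0$ depends only on the condition. In particular, among such conditions on the Jacobian alone, monotonicity is the weakest one with oracle complexity polynomial in $n$ and $\log(1/\varepsilon)$.

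**Mathematical subject classification:** Primary: 90C33; Secondary: 90C60, 47H05.

**Key words:** Equilibrium problem, Generalized monotonicity, Oracle complexity.

## 1 Introduction

Let $C$ be a compact convex subset, with nonempty interior, of the unit ball of $\mathbb R^n$. Let $f$ be a bifunction such that, for each $x\in C$, the function $f(x,\cdot)$ is convex, vanishes at $x$ and is differentiable at $x$. The *Equilibrium Problem* is

$$EP(f,C)\qquad\text{find } x^*\in C\text{ with } f(x^*,y)\ge0\quad\forall\,y\in C. \tag{1}$$

We write $S(f,C)$ for its solution set. The set $S_d(f,C)$ of dual solutions consists of the points $x^*\in C$ with $f(y,x^*)\le0$ for all $y\in C$.

Throughout, the diagonal gradient $F(x)=\nabla_2f(x,x)$ is of class $C^1$ on $C$, with $\|F\|\le1$ and $\|DF\|\le1$. A point $x\in C$ is an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in C$. Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$.

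Much of the work on (1) seeks weaker substitutes for monotonicity (see [3, 11]). Santos and Scheimberg [14] base their subgradient method on the inclusion

$$S(f,C)\subseteq S_d(f,C), \tag{2}$$

and they disprove a conjecture of Iusem and Sosa [10] by showing that it does not force pseudomonotonicity. Anagnostides, Farina, Sandholm and Zhang [1] proved that Lipschitz variational inequalities with a dual solution can be solved in time polynomial in $n$ and $\log(1/\varepsilon)$; see also [16].

Our aim is to find where this weakening must stop. We consider all conditions on the pair $(F(x),DF(x))$ with the invariance properties listed in Section 2. We prove that such a condition allows a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ if and only if it implies

$$F(x)\neq0,\quad \langle F(x),e\rangle=0\quad\Longrightarrow\quad\langle DF(x)e,e\rangle\ge0. \tag{3}$$

Equivalently, the condition must force (2) for all variational inequalities whose operator has no zeros.

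The main part is the necessity. For any fixed $\theta\in(0,1]$ we construct smooth functions $u$ on the unit ball whose two smallest Hessian eigenvalues satisfy

$$\lambda_1(\nabla^2u(x))+\theta\,\lambda_2(\nabla^2u(x))>0\qquad\forall\,x. \tag{4}$$

Thus there is at most one negative eigenvalue, and it is an arbitrarily small fraction of every other eigenvalue at the same point. The variational inequality of $\nabla u$ has a unique solution. Nevertheless, solving it to $O(n)$ digits takes exponentially many evaluations.

Lower bounds are known for fixed points [8] and for stationary points of general nonconvex functions [4, 9, 17]. They impose no relation such as (4). Inequality (4) is strict $(1+\theta)$-plurisubharmonicity in the sense of Harvey and Lawson [7]. Lemma 4.1 adapts the idea of attaching thin handles to partially convex domains, as in Sha [15]. Hiding a chain of directions is a standard technique [4, 13]. The new ingredient is a recursion that doubles the length of the chain, keeps (4), and loses only a constant factor in accuracy.

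Section 2 defines the conditions and collects some tools. Section 3 gives an algorithm under (3). Section 4 proves the lower bound and the dichotomy. Section 5 discusses the scope of the results.

## 2 Preliminaries

A square matrix $M$ is *monotone* if $\langle Me,e\rangle\ge0$ for all $e$. Smooth means $C^\infty$.

**Definition 2.1.** A *first-order condition* $\mathcal K$ is a sequence of sets $\mathcal K_n\subseteq\mathbb R^n\times\mathbb R^{n\times n}$. A problem, or its operator $F$, *obeys* $\mathcal K$ if $(F(x),DF(x))\in\mathcal K_n$ for all $x\in C$.

We use the following requirements, for every $(g,A)\in\mathcal K_n$.

**K1.** $(\alpha Ug,\beta UAU^T)\in\mathcal K_n$ for all $\alpha,\beta>0$ and all orthogonal $U$.

**K2.** $(g,A+M)\in\mathcal K_n$ for all monotone $M$.

**K3.** There is $\ell\ge0$ such that $((g,0),A\oplus\ell I_m)\in\mathcal K_{n+m}$ for all $m\ge1$.

**K4.** $(g,A+ga^T)\in\mathcal K_n$ for all $a\in\mathbb R^n$.

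**K4'.** $(g',A)\in\mathcal K_n$ for all $g'\in\mathbb R^n$.

K1 expresses independence of units and orthonormal coordinates. K2 says that more monotonicity does no harm, and K3 allows extra variables with a convex quadratic cost. Only one of K4 and K4' will be needed. K4 is invariance under multiplication of $f(x,y)$ by a positive function of $x$, which changes neither $S(f,C)$ nor $S_d(f,C)$. K4' says that only the Jacobian matters.

**Example 2.2.** Let $\mathcal Q$ be condition (3): either $g=0$, or $\langle Ae,e\rangle\ge0$ for all $e\perp g$. It satisfies K1–K4. All $C^1$ quasimonotone operators obey it [12], and hence so do the pseudomonotone ones. The operator $F(x)=(-x_1,0,\dots,0)$ on the unit ball also obeys $\mathcal Q$, and it has no dual solution.

Monotonicity of $A$ satisfies K1–K3 and K4'. So does the condition that $A+A^T$ have at most one negative eigenvalue.

The next property is a form of a known criterion (see [5]).

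**Lemma 2.3.** *Suppose that $F$ obeys $\mathcal Q$ and that $\langle F(x),y-x\rangle>0\ge\langle F(y),y-x\rangle$. Then $F$ has a zero on $[x,y]$.*

**Proof.** Suppose not. Put $d=y-x$ and $\varphi(t)=\langle F(x+td),d\rangle$. At each point of the segment, $d=e+\varphi F/\|F\|^2$ with $e\perp F$. By (3), $\varphi'=\langle DF\,d,d\rangle\ge-c|\varphi|$ for some constant $c$. Since $\varphi(0)>0$, Gronwall's inequality gives $\varphi(1)>0$, a contradiction. □

Fix $\theta\in(0,1]$. For a symmetric form $A$ on a Euclidean space of dimension at least two, set

$$\sigma(A)=\lambda_1(A)+\theta\lambda_2(A)=\min\{A[e,e]+\theta A[e',e']:\ e,e'\text{ orthonormal}\}.$$

The function $\sigma$ is continuous, nondecreasing, positively homogeneous and superadditive. It does not decrease under restriction to a subspace.

**Definition 2.4.** A smooth function $W$ of at least three variables is *admissible* on a set if $\sigma(\nabla^2W|_{\nabla W^\perp})>0$ at each point of the set. At a critical point, $\nabla W^\perp$ is the whole space.

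Admissibility is preserved by composition with a function having positive derivative.

**Lemma 2.5.** *If $W$ is admissible on a compact set, then $\sigma(\nabla^2W+\mu\nabla W\nabla W^T)>0$ on that set for all large $\mu$. Equivalently, $\sigma(\nabla^2e^{\mu W})>0$.*

**Proof.** Otherwise there are $\mu_j\to\infty$, points and orthonormal pairs $e_j,e_j'$ with

$$\nabla^2W[e_j,e_j]+\theta\nabla^2W[e'_j,e'_j]+\mu_j\big(\langle\nabla W,e_j\rangle^2+\theta\langle\nabla W,e'_j\rangle^2\big)\le0 .$$

Along a convergent subsequence, the limit pair is orthogonal to $\nabla W$ and contradicts admissibility. □

We also need a regularized maximum. For $\tau>0$, take a smooth convex function $m_\tau$ with $m_\tau(t)=|t|$ for $|t|\ge\tau$. Put $M_\tau(a,b)=\frac12(a+b+m_\tau(a-b))$. It equals $\max\{a,b\}$ when $|a-b|\ge\tau$. If $u=M_\tau(u_1,u_2)$, then at each point there is $\alpha\in[0,1]$ with

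$$\nabla u=\alpha\nabla u_1+(1-\alpha)\nabla u_2,\qquad \nabla^2u\succeq\alpha\nabla^2u_1+(1-\alpha)\nabla^2u_2. \tag{5}$$

**Lemma 2.6.** *For every $\delta\in(0,1)$ there are $\rho_*\in(0,\delta)$ and a smooth function $h$ on $(0,\infty)$ such that $h=0$ on $[\delta,\infty)$, $h(\rho)=2/\rho$ on $(0,\rho_*]$, and*

$$0\le\rho h\le2,\qquad\int_{\rho_*}^\infty h\le4,\qquad-\rho h'\le\delta(\rho+h+h^3). \tag{6}$$

**Proof.** Let $\beta=\delta/2$. We define a continuous function from right to left, starting with $h=0$ on $[\beta,\infty)$.

- On $[\beta/2,\beta]$, let $h=\beta(\beta-\rho)$.
- Next let $h$ be proportional to $\rho^{-\beta}$, until it reaches $\sqrt{2/\beta}$.
- Next let $h$ be proportional to $\rho^{-2}$, until $\rho h=2$.
- From there on, let $h=2/\rho$.

On every piece, $-\rho h'\le\beta(\rho+h+h^3)$. On the first two pieces $\rho h\le1$, and their total integral is at most $1$. The integral over the third is at most $2$.

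Now mollify $\rho h$ with a sufficiently narrow kernel. The changes occur in a compact interval on which $\rho+h+h^3$ is continuous and positive. Hence (6) holds with $\delta=2\beta$. □

## 3 The algorithm and its convergence analysis

Take $\varepsilon\in(0,1)$ and $m=\lceil3n\log(32/\varepsilon^2)\rceil$. Step 1 below uses an extragradient-type cut, an idea taken from [1]. Steps 2 and 3 deal with the possible absence of dual solutions. We count only evaluations of $F$.

### 3.1 The Cut and Bisection Method (CBM)

**Step 0:** Set $P_0=C$.

**Step 1:** For $k=0,\dots,m-1$, let $x^k$ be the centroid of $P_k$, and let $z^k$ minimize $\langle F(x^k),\cdot\rangle$ on $C$. If $\langle F(x^k),x^k-z^k\rangle\le\varepsilon$, return $x^k$. Otherwise set

$$y^k=x^k+\tfrac\varepsilon8(z^k-x^k),\qquad P_{k+1}=\{x\in P_k:\langle F(y^k),x-x^k\rangle\le0\}.$$

**Step 2:** Put $\nu_k(x)=\max\{0,\langle F(y^k),x-y^k\rangle\}$. Find $\bar x\in C$ with $\sum_k\nu_k(\bar x)(\bar x-y^k)=0$. Choose $k$ with $\nu_k(\bar x)>0$ and $\langle F(\bar x),\bar x-y^k\rangle\le0$.

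**Step 3:** Bisect $[y^k,\bar x]$, keeping $\langle F,\bar x-y^k\rangle$ positive at the first endpoint and nonpositive at the second. Return an endpoint once the length is at most $\varepsilon/2$.

### 3.2 Convergence analysis

By convexity, $f(x,y)\ge\langle F(x),y-x\rangle$. Therefore a point returned in Step 1 is an $\varepsilon$-solution.

**Proposition 3.1.** *If CBM reaches Step 2, then $\sum_k\nu_k>0$ on $C$. In particular, CBM stops in Step 1 whenever $S_d(f,C)\ne\emptyset$.*

**Proof.** The operator $F$ is $1$-Lipschitz and $C$ has diameter at most $2$. Hence $\langle F(y^k),x^k-z^k\rangle>\varepsilon/2$, that is,

$$\langle F(y^k),x^k-y^k\rangle>\varepsilon^2/16. \tag{7}$$

Suppose that all $\nu_k$ vanish at some $x^*\in C$, as they do at a dual solution. Put $t=\varepsilon^2/32$. By (7), $P_m$ contains $x^*+t(C-x^*)$.

By Grünbaum's theorem [6], a cut through the centroid keeps at most the fraction $1-1/e$ of the volume. Thus $t^n\le(1-1/e)^m<e^{-m/3}\le t^n$, a contradiction. □

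**Theorem 3.2.** *If the problem obeys $\mathcal Q$, then CBM returns an $\varepsilon$-solution after $O(n\log(2/\varepsilon))$ evaluations of $F$.*

**Proof.** Suppose that Step 2 is reached. The map $x\mapsto\sum\nu_k(x)y^k/\sum\nu_k(x)$ is continuous from $C$ to $C$, so it has a fixed point $\bar x$. Finding this point requires no new evaluation. Since $\sum\nu_k(\bar x)\langle F(\bar x),\bar x-y^k\rangle=0$, the required index exists.

By Lemma 2.3, the last segment in Step 3 contains a zero of $F$. Hence $\|F\|\le\varepsilon/2$ at its endpoints, and they are $\varepsilon$-solutions. The number of evaluations is at most $2m+1+\lceil\log_2(4/\varepsilon)\rceil$. □

## 4 Lower bounds

We construct a function with two basins, each with a narrow exit in a hidden direction. The exit of the first basin leads to the second. We then insert a small copy of the whole function into each basin, and repeat. Sections 4.1 and 4.2 are set in $\mathbb R^5$, and Section 4.3 passes to higher dimensions.

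### 4.1 Digging a channel

Let $b$ be a unit vector and $s=\langle x,b\rangle$. Let $\gamma$ be a smooth curve on a compact interval $J$, with $\langle\gamma(s),b\rangle=s$. Put

$$w=x-\gamma(s),\qquad T=\{x:\ s\in J,\ \|w\|\le r\}.$$

**Lemma 4.1.** *Let $W$ be positive and admissible near $\gamma(J)$, with $(W\circ\gamma)'>0$. Let $\phi$ be smooth, with $0<\phi\le(W\circ\gamma)/100$. For every small $r>0$ there are $\kappa>0$ and an admissible function $\widetilde W$ on $T$ with the following properties, where $Y=\kappa\|w\|^2+\phi(s)$.*

(i) *$\widetilde W\le W$. Moreover, $\widetilde W=W$ for $\|w\|\ge r/2$, and $\widetilde W=Y$ near $\gamma(J)$.*

(ii) *$\widetilde W$ is a smooth function of $(W,Y)$ whose partial derivatives are nonnegative and not both zero.*

(iii) *$\widetilde W$ has no critical point outside $\gamma(J)$.*

**Proof.** On the curve, the kernel of $D(W^{-1/2}w)$ is spanned by $\gamma'$, which is not orthogonal to $\nabla W$. So, for small $r$, there is $c_0>0$ such that on $T$ the function $W$ is positive and admissible, $\phi\le W/80$, $\langle\nabla W,\gamma'(s)\rangle>0$, and

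$$\|D(W^{-1/2}w)e\|^2\ge c_0\|e\|^2\qquad\forall\,e\perp\nabla W. \tag{8}$$

Take $h$ from Lemma 2.6, with $\delta$ small. Put $q(\rho)=-\int_\rho^\infty h$ and $\kappa=e^{q(\rho_*)}\rho_*^{-2}$. Then $\kappa\ge e^{-4}\delta^{-2}\ge1$. Define

$$z=W^{-1/2}\big(w,\sqrt{\phi/\kappa}\,\big),\qquad\rho=\|z\|=\sqrt{Y/(\kappa W)},\qquad\widetilde W=We^{q(\rho)}.$$

For $\rho\le\rho_*$ we have $e^{q(\rho)}=\kappa\rho^2$, so $\widetilde W=Y$. On the curve, $\kappa\rho^2\le1/100<e^{-4}\le\kappa\rho_*^2$. For small $\delta$, we also have $\rho\ge\delta$ when $\|w\|\ge r/2$. This proves (i).

Property (ii) follows from (6) and

$$d\log\widetilde W=(1-\rho h/2)\,d\log W+(\rho h/2)\,d\log Y .$$

To prove (iii), let $w\neq0$. If $\rho<\rho_*$, then $\langle\nabla\widetilde W,w\rangle=2\kappa\|w\|^2>0$. If $\rho\ge\rho_*$, then $\kappa\|w\|^2\ge(e^{-4}-1/80)W$, so $\kappa\|w\|\to\infty$ uniformly as $\delta\to0$. Fix $c_1>0$ so small that $X=\gamma'(s)+c_1w/\|w\|$ satisfies $\langle\nabla W,X\rangle>0$. For small $\delta$ we also have $\langle\nabla Y,X\rangle=2c_1\kappa\|w\|+\phi'>0$. Now (ii) gives (iii).

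It remains to prove admissibility. The first two derivatives of $z$ are bounded independently of $\kappa\ge1$. Hence the constants in $O(\cdot)$ below do not depend on $\delta$. Set $\psi=\log W$, $t=h/\rho$ and $H=\nabla\widetilde W^\perp$, and note that $h\le\delta t$. For a unit vector $e\in H$, write $a=\langle\nabla\rho,e\rangle$. Then

$$\nabla^2\log\widetilde W[e,e]=\nabla^2\psi[e,e]+tR[e,e]+h'a^2+O(h), \tag{9}$$

where $R[e,e]=\|Dz\,e\|^2-a^2\ge0$. Since $e\in H$, we have $ha=-\langle\nabla\psi,e\rangle$. This identity has three consequences.

- We have $(1+h^2)a^2=O(1)$. By (6), $h'a^2\ge-O(\delta)(1+t)$.
- The subspace $H\cap\nabla\rho^\perp$ has codimension at most one in $H$ and is orthogonal to $\nabla W$. By (8), $\lambda_2(R|_H)\ge c_0$, so $\sigma(R|_H)\ge\theta c_0$.
- We have $\langle\nabla\psi,e\rangle^2=O(h)$. Lemma 2.5, applied to $\psi$, gives $\sigma(\nabla^2\psi|_H)\ge c_2-O(\delta)t$, with $c_2>0$ independent of $\delta$.

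By (9) and superadditivity,

$$\sigma(\nabla^2\log\widetilde W|_H)\ge c_2+\theta c_0t-O(\delta)(1+t).$$

The right side is positive for all $t\ge0$ when $\delta$ is small. □

### 4.2 A function with two basins

For a unit vector $d$, write $s_d=\langle x,d\rangle$ and $w_d=x-s_dd$. Put

$$B=\{\|x\|\le160\},\qquad\Sigma=\{1\le\|x\|\le160\}.$$

**Definition 4.2.** Let $V$ be smooth on $\Sigma$. Suppose that $\sigma(\nabla^2V)>0$, and that $\langle\nabla V,w_d\rangle>0$ whenever $w_d\ne0$. We call $V$ a *slope toward $d$* if $\langle\nabla V,d\rangle<0$ on $\Sigma\cap\mathbb Rd$. We call $V$ a *basin with exit $d$* if the following hold.

(B1) $V$ depends only on $\|x\|$ and $s_d$. It depends only on $\|x\|$ where $s_d\le\frac34\|x\|$.

(B2) $V<0$ where $\|x\|\le2$, and $V>0$ where $\|x\|\ge120$ and $s_d\le80$.

(B3) The function $s\mapsto V(sd)$ vanishes on $[40,80]$. Its derivative is positive on $[1,40)$ and negative on $[-160,-1]\cup(80,160]$.

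**Proposition 4.3.** *Let $v,b$ be orthonormal, $p_1=0$ and $p_2=v/4$. There are $r_1,r_2\in(0,10^{-4}]$, constants $t_1,t_2$, and a smooth function $G$ with the following properties. It is defined on $\{x\in B:\|x-p_l\|\ge r_l,\ l=1,2\}$ and depends only on $\|x\|$, $s_v$ and $s_b$.*

(i) *$\sigma(\nabla^2G)>0$, and all critical points of $G$ are interior to the balls $p_l+r_lB$.*

(ii) *On $\Sigma$, $G$ is a slope toward $b$.*

(iii) *The functions $G_l(y)=G(p_l+r_ly)-t_l$ are basins, with exit $v$ for $l=1$ and exit $b$ for $l=2$.*

(iv) *Where $s_b<\frac14\|x-p_2\|$, $G$ depends only on $\|x\|$ and $s_v$. Where $\max\{s_v,s_b\}<\frac14\|x\|$, it depends only on $\|x\|$.*

**Proof.** Fix a smooth function $\phi_0$ on $[1/2,\infty)$ with $0<\phi_0(s)\le s^2/100$. We require $\phi_0'>0$ on $[1/2,40)$, $\phi_0=9$ on $[40,80]$, and $\phi_0'<0$ on $(80,\infty)$.

*First channel.* Set $r_1=10^{-4}$ and $\phi_1(s)=r_1^2\phi_0(s/r_1)$ on $[r_1/2,160r_1]$. Extend $\phi_1$ smoothly up to $s=160$, keeping $0<\phi_1\le s^2/100$. Let its derivative be negative until $s=1/4$ and positive afterwards, and let $\phi_1$ be quadratic near $1/4$.

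Apply Lemma 4.1 to $\|x\|^2$, the curve $sv$ and $\phi_1$, with a tube radius much smaller than $r_1$. Extend the result by $\|x\|^2$ and call it $W_1$. The inner end of the tube lies in $\{\|x\|<r_1\}$. So $W_1$ is admissible for $r_1\le\|x\|\le160$.

*Rounding the minimum at $p_2$.* Near $p_2$ we have $W_1=\phi_1(1/4)+Q(x-p_2)$, where $Q$ is a positive definite quadratic form. Choose $a>0$ with $a\|\cdot\|^2\le Q/2$. For small $\tau$, replace $Q$ by $M_\tau(Q,2\tau+a\|\cdot\|^2)$. This changes $W_1$ only where $Q<6\tau$. By (5), the Hessian is positive definite there, and $p_2$ is the only critical point there.

Now $W_1=c_3+a\|x-p_2\|^2$ on $p_2+r_2B$, for a constant $c_3$ and some $r_2\le10^{-4}$. By Lemma 4.1(ii) and (5), $W_1$ depends only on $\|x\|$ and $s_v$, and

$$\langle\nabla W_1,w_v\rangle>0\quad\text{whenever } w_v\ne0. \tag{10}$$

*Second channel.* Take a smooth function $\omega$ with $\omega=1/4$ on $[0,1/2]$, $\omega=0$ on $[0.9,\infty)$ and $-1\le\omega'\le0$. Put $\gamma(s)=sb+\omega(s)v$. Then $\|\gamma\|$ has positive derivative for $s>0$.

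We also have $(W_1\circ\gamma)'>0$ for $s>0$. For $s\le1/2$ this is (10). For $s\ge1/2$ the curve is outside the first tube, where $W_1=\|x\|^2$.

Apply Lemma 4.1 on $[r_2/2,160]$ to $W=(W_1-c_3)/a$, the curve $\gamma$ and $\phi_2(s)=r_2^2\phi_0(s/r_2)$, with a tube radius much smaller than $r_2$. The bound on $\phi_2$ holds for $s\le160r_2$, because $W(\gamma(s))=s^2$ there. It persists afterwards, since $\phi_2$ decreases and $W\circ\gamma$ increases.

Let $W_2$ equal $c_3+a\widetilde W$ in the second tube and $W_1$ elsewhere. Define $G=e^{\mu W_2}$, with $\mu$ given by Lemma 2.5.

*Proof of (i).* We have $\sigma(\nabla^2G)>0$ by the choice of $\mu$. By Lemma 4.1(iii) and the choice of the profiles, the only critical points in the domain are $p_1+r_1sv$ and $p_2+r_2sb$, with $40\le s\le80$.

*Proof of (ii).* Outside the tubes, $W_2=\|x\|^2$ and the required inequalities are clear. In the part of $\Sigma$ inside the first tube, both $\|x\|^2$ and $Y$ increase in the direction $w_b$, since

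$$\langle\nabla Y,w_b\rangle=2\kappa\|x-s_vv-s_bb\|^2+\phi_1'(s_v)s_v>0.$$

In the part of $\Sigma$ inside the second tube, $s_b>0.9$. There $w=w_b$, and $W$ is an increasing function of $\|x\|$. In both cases Lemma 4.1(ii) gives $\langle\nabla G,w_b\rangle>0$ for $w_b\ne0$. On the positive $b$-axis we use $\phi_2'<0$.

*Proof of (iii).* Let $t_l$ be the value of $G$ on the $l$-th critical segment. Up to an increasing transformation, $G_l$ is obtained from $\|y\|^2$ by digging a thin straight channel with profile $\phi_0$. The level $G_l=0$ corresponds to the value $9$. Hence Lemma 4.1(i) and (ii) give all the requirements of Definition 4.2.

*Proof of (iv).* The curve $\gamma$ satisfies $s_b\ge\|x-p_2\|/\sqrt2$. Both curves satisfy $\max\{s_v,s_b\}\ge\|x\|/\sqrt2$. So the first set in (iv) misses the second tube, and the second set misses both tubes. □

Next we flatten the bottom of a basin and insert a slope. Fix a smooth nondecreasing function $\xi$ with $\xi=0$ on $(-\infty,40]$ and $\xi=1$ on $[60,\infty)$. Fix a smooth radial function $\zeta$ with $\zeta=1$ for $\|y\|\le120$ and $\zeta=0$ for $\|y\|\ge150$. For a basin $E$ with exit $d$, define

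$$E^\tau=\begin{cases}M_\tau(E,-\tau\xi(s_d))&\text{if } s_d\le80,\\ E&\text{if } s_d\ge80.\end{cases}$$

We have $E\ge0$ where $40\le s_d\le80$. So the first formula gives $E$ for $60\le s_d\le80$, and $E^\tau$ is smooth.

For small $\tau$, (B2) gives $E^\tau=E$ for $\|y\|\ge120$ and $E^\tau=0$ for $\|y\|\le2$. We extend $E^\tau$ by zero to the unit ball. By (B1),

$$E^\tau\text{ depends only on }\|y\|\text{ where } s_d\le\|y\|/4. \tag{11}$$

**Lemma 4.4.** *Let $E$ be a basin with exit $d$ and $V$ a slope toward $d$. If $\eta>0$ is small, and then $\tau>0$ is small, the function $Z=E^\tau+\eta\zeta V$ satisfies $\sigma(\nabla^2Z)>0$ and $\nabla Z\ne0$ on $\Sigma$.*

**Proof.** On the compact set $120\le\|y\|\le160$, the function $E$ has both properties. They persist for small $\eta$.

On the rest of $\Sigma$ we have $\zeta=1$. By (5),

$$\sigma(\nabla^2Z)\ge\eta\,\sigma(\nabla^2V)-O(\tau)>0.$$

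Also $\langle\nabla E^\tau,w_d\rangle\ge0$, so $Z$ has no critical point off the axis $\mathbb Rd$.

On the axis, $\langle\nabla E^\tau,d\rangle$ can be positive only where $1\le s_d<40$ and $E>-\tau$. There it is at most $\langle\nabla E,d\rangle$. As $\tau\to0$, these points approach $40d$, where $\langle\nabla E,d\rangle=0$. Since $\eta\langle\nabla V,d\rangle$ is bounded above on the axis by a negative constant, $\langle\nabla Z,d\rangle<0$ there for small $\tau$. □

### 4.3 The recursion

Let $n\ge5$. The formulas above define $G$ in $\mathbb R^n$ for any orthonormal pair $v,b$.

Consider a function that depends only on the norm and two coordinates. Its gradient lies in the span of $x$ and the two coordinate directions. Increasing $n$ changes its Hessian spectrum only by repeating an eigenvalue that already has multiplicity at least two when $n=5$. Hence all the properties and constants above are independent of $n$.

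Fix orthogonal subspaces $L_0,L_1$ of dimension $\lfloor n/2\rfloor$. Let $\pi(j)$ be the parity of the number of ones in the binary expansion of $j-1$. A *list* is a sequence of $N=2^k$ unit vectors $d_j\in L_{\pi(j)}$. In each dyadic block of a list, the last vectors of the two halves are orthogonal. We treat each block as a list, exchanging $L_0$ and $L_1$ if necessary.

We associate a function $V_k$ on $B$ with each list. For $k=0$, let

$$V_0=\|w_{d_1}\|^2-s_{d_1}.$$

It has no critical point, satisfies $\sigma(\nabla^2V_0)=2\theta$, and is a slope toward $d_1$.

For $k\ge1$, take $v=d_{N/2}$ and $b=d_N$ in Proposition 4.3. Let $V^{(1)}_{k-1}$ and $V^{(2)}_{k-1}$ be the functions of the two halves of the list. Set $V_k=G$ outside the balls $p_l+r_lB$, and

$$V_k(p_l+r_ly)=t_l+G_l^\tau(y)+\eta\,\zeta(y)V^{(l)}_{k-1}(y),\qquad y\in B,\quad l=1,2. \tag{12}$$

The two balls are disjoint and do not meet $\Sigma$, so $V_k=G$ on $\Sigma$. For $y\in\Sigma$, formula (12) therefore combines one of two basins with one of two slopes, namely $V_0$ or $G$. By (B1), this gives only four functions up to rotation. We fix $\eta$ and $\tau$ so that Lemma 4.4 applies to all four.

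**Lemma 4.5.** *There is $\Lambda>160$, depending only on $\theta$, such that the following hold for $k\ge1$.*

(i) *$V_k$ is smooth on $B$, with $\sigma(\nabla^2V_k)>0$, $\|\nabla^2V_k\|\le\Lambda^k$ and $\Lambda^{-k}\le\|\nabla V_k\|\le\Lambda^k$.*

(ii) *The gap $\Gamma(x)=\max_{y\in B}\langle\nabla V_k(x),x-y\rangle$ vanishes only at $160d_N$. It is at least $\Lambda^{-k}$ whenever $\langle x,d_N\rangle\le\|x\|/5$.*

**Proof.** (i) Outside the balls $\|x-p_l\|<r_l$, the function $V_k$ is given by finitely many fixed smooth functions on compact sets, and these agree where the pieces meet. They have no critical points and satisfy $\sigma>0$. On the balls $\|x-p_l\|\le2r_l$ we have

$$V_k(x)=t_l+\eta V_{k-1}^{(l)}\big((x-p_l)/r_l\big).$$

The assertions follow by induction.

(ii) We have $\Gamma=\langle\nabla V_k,x\rangle+160\|\nabla V_k\|$. Thus $\Gamma\ge\|\nabla V_k\|$ on the unit ball. On $\Sigma$, the equality $\Gamma=0$ requires $\|x\|=160$ and $\nabla G=-\lambda x$ with $\lambda>0$. Since $G$ is a slope toward $d_N$, this forces $x=160d_N$. Compactness gives the lower bound, after enlarging $\Lambda$. □

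For $1\le i\le N$, let $\mathcal C_i$ be the set of centers of the nested copies whose lists contain the index $i$. Precisely, $\mathcal C_1=\{0\}$ when $k=0$. For $k\ge1$,

$$\mathcal C_i=\{0\}\cup(p_l+r_l\mathcal C'),$$

where the $l$-th half contains $i$ and $\mathcal C'$ is the corresponding set for that half. The set $\mathcal C_i$ has at most $k+1$ points, and it depends only on $d_1,\dots,d_{i-1}$.

We say that $x\in B$ is *$i$-blind* if

$$\langle x-p,d_j\rangle\le\tfrac15\|x-p\|\qquad\forall\,p\in\mathcal C_i,\quad\forall\,j\ge i. \tag{13}$$

**Lemma 4.6.** *Suppose that two lists have the same first $i$ vectors and that $x$ is $i$-blind for both. Then their functions $V_k$ agree near $x$.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. The products $\zeta V^{(l)}_{k-1}$ are extended by zero outside $B$.

Let $i\le N/2$. By (13) with $p=0$, either $x=0$ or $x$ lies in the open set $\max\{s_v,s_b\}<\|x\|/4$. This set misses $p_2+r_2B$. By Proposition 4.3(iv) and (11), near $x$ the function $V_k$ is a fixed radial function plus $\eta(\zeta V^{(1)}_{k-1})(\cdot/r_1)$.

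Let $i>N/2$. The first halves of the lists coincide, and $p_2\in\mathcal C_i$. Either $x=p_2$ or $x$ lies in the open set $s_b<\|x-p_2\|/4$. By the same two facts, near $x$ the function $V_k$ is a function determined by the first half plus $\eta(\zeta V^{(2)}_{k-1})((\cdot-p_2)/r_2)$.

In both cases, either the last term vanishes near $x$, or the rescaled point lies in $B$ and is blind for the relevant half. The induction hypothesis completes the proof. □

In the next theorem, a query at $x$ returns the value and all the derivatives of $u$ at $x$. In particular, it returns the whole function $f(x,\cdot)$.

**Theorem 4.7.** *For every $\theta\in(0,1]$ there are $c,\varepsilon_0>0$ with the following property. Let $n\ge1000$ and $0<\varepsilon\le\varepsilon_0$, and let $C$ be the unit ball. Consider a randomized algorithm that makes at most*

$$\tfrac12\min\{e^{n/400},\varepsilon^{-c}\} \tag{14}$$

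*queries in $C$. Then there is a smooth function $u$ on $C$, satisfying (4), $0<\|\nabla u\|\le1$ and $\|\nabla^2u\|\le1$, such that for $f(x,y)=\langle\nabla u(x),y-x\rangle$:*

(i) *$EP(f,C)$ has exactly one solution;*

(ii) *the algorithm returns an $\varepsilon$-solution with probability at most $1/10$.*

**Proof.** Take $c=\log2/(4\log\Lambda)$ and $\varepsilon_0=\Lambda^{-4}$. Let $N=2^k$ be the largest power of two not exceeding $\min\{e^{n/400},\varepsilon^{-c}\}$. Then $k\ge1$, $\varepsilon\le\Lambda^{-4k}$, and $N$ exceeds (14). For each list, set

$$u(x)=160^{-2}\Lambda^{-k}V_k(160x).$$

Lemma 4.5 gives (4) and the bounds on the derivatives. A minimizer of $u$ solves the problem, so Lemma 4.5(ii) gives (i). Since $160^{-2}\Lambda^{-2k}>\varepsilon$, no point with $\langle x,d_N\rangle\le\|x\|/5$ is an $\varepsilon$-solution.

Choose the vectors $d_j$ independently and uniformly on the unit spheres of the spaces $L_{\pi(j)}$. Fix the random seed of the algorithm. Count its output as a final query, repeating it if necessary to obtain $N$ queries. We rescale the queries to $B$.

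Consider an auxiliary run in which the $i$-th query $x^i$ receives the common answer provided by Lemma 4.6 for $d_1,\dots,d_i$. If no completion of the list makes $x^i$ $i$-blind, the auxiliary run stops and all its later queries are set to $0$. In this run, $x^i$ depends only on $d_1,\dots,d_{i-1}$.

Let $d$ be uniform on the unit sphere of an $m$-dimensional subspace, and let $z$ be a fixed vector. The probability that $\langle z,d\rangle>t\|z\|$ is at most $e^{-mt^2/2}$ [2, Lemma 2.2]. Hence the probability that some $x^i$ fails to be $i$-blind is at most

$$(k+1)N^2e^{-\lfloor n/2\rfloor/50}\le N^3e^{-(n-1)/100}\le e^{-n/400+1/100}<\tfrac1{10}.$$

Outside this event, the auxiliary run is the true run. Its output satisfies (13) with $p=0$ and $j=N$, so it is not an $\varepsilon$-solution. Averaging over the seed, we obtain a list for which (ii) holds. □

### 4.4 The dichotomy

**Theorem 4.8.** *Let $\mathcal K$ satisfy K1, K2, K3, and K4 or K4'.*

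(i) *If $\mathcal K\subseteq\mathcal Q$, then CBM finds an $\varepsilon$-solution of every problem obeying $\mathcal K$ with $O(n\log(2/\varepsilon))$ evaluations.*

(ii) *Otherwise there are $c,\varepsilon_0,n_0>0$ with the following property. For $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, no randomized algorithm making at most (14) evaluations finds an $\varepsilon$-solution with probability greater than $1/10$ on every problem obeying $\mathcal K$.*

**Proof.** Part (i) is Theorem 3.2.

For (ii), there are a pair $(g,A)\in\mathcal K_m$ with $g\ne0$ and a unit vector $e\perp g$ such that $\langle Ae,e\rangle=-2\beta<0$. For all large $a$, the matrix

$$a(I-ee^T)-\beta ee^T-A$$

is monotone. Choose such an $a\ge\max\{\beta,\ell\}$, with $\ell$ as in K3. Put $\theta=\beta/a$ and $D_e=I-(1+\theta)ee^T$. By K3, K2 and K1, for every $n\ge m$,

$$(g,\alpha D_e)\in\mathcal K_n\quad\text{for all }\alpha>0,\ g\ne0\text{ and unit } e\perp g. \tag{15}$$

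We show that the problems of Theorem 4.7, for this $\theta$, obey $\mathcal K$. Let $g\ne0$, and let $A$ be symmetric with $\sigma(A)>0$.

Assume K4'. We have $\lambda_2(A)>0$ and $A\succeq\lambda_2(A)D_e$, where $e$ is a unit eigenvector for $\lambda_1(A)$. So (15), K4' and K2 give $(g,A)\in\mathcal K_n$.

Assume K4. The two smallest eigenvalues $\mu_1\le\mu_2$ of $A|_{g^\perp}$ satisfy $\mu_1+\theta\mu_2>0$. Choose $\alpha\in(0,\mu_2)$ with $\mu_1>-\theta\alpha$, and let $e\perp g$ be a unit eigenvector of the restriction for $\mu_1$. Then $A-\alpha D_e$ is positive definite on $g^\perp$. Hence $A-\alpha D_e+tgg^T$ is positive semidefinite for large $t$. Now (15), K4 and K2 give $(g,A)\in\mathcal K_n$.

The conclusion follows from Theorem 4.7. □

**Corollary 4.9.** *For $\mathcal K$ as in Theorem 4.8, the following are equivalent.*

(i) *The problems obeying $\mathcal K$ can be solved with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$.*

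(ii) *$\mathcal K\subseteq\mathcal Q$.*

(iii) *Every operator without zeros that obeys $\mathcal K$ is pseudomonotone.*

(iv) *Inclusion (2) holds for every variational inequality with such an operator.*

*Under K4', these statements hold if and only if all the matrices allowed by $\mathcal K$ are monotone.*

**Proof.** Taking $\varepsilon=e^{-n}$ in Theorem 4.8 shows that (i) and (ii) are equivalent. Lemma 2.3 shows that (ii) implies (iii), and (iii) implies (iv) by definition.

Suppose that (iv) holds and (ii) fails. The problems of Theorem 4.7 then obey $\mathcal K$ and have dual solutions. By Proposition 3.1, CBM solves them with $O(n\log(2/\varepsilon))$ evaluations. This contradicts Theorem 4.7.

Finally, assume K4' and (ii), and let $A$ be an allowed matrix. By K3 we may suppose that $n\ge2$. For any $e$, choose $g\ne0$ orthogonal to $e$. Then $(g,A)\in\mathcal Q$ gives $\langle Ae,e\rangle\ge0$. The converse is clear. □

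## 5 Concluding remarks

Among the first-order conditions considered here, there is a weakest one with polynomial oracle complexity, namely (3). Assumption (2) of [14] does not force an individual problem to be pseudomonotone. For whole classes of variational inequalities without zeros, however, Corollary 4.9 shows that (2), pseudomonotonicity and polynomial oracle complexity are equivalent.

The hard operators are gradients, so the result also applies to minimization. For conditions with symmetric matrices, the proof uses K2 only for symmetric $M$, and K4 only for $a$ parallel to $g$. Thus convexity is the weakest such condition on the Hessian alone under which approximate stationary points can be found with polynomially many evaluations.

The results have four limitations. Nonlocal assumptions, and assumptions that are not invariant under scaling, are outside the classification. We do not know whether the dichotomy holds without both K4 and K4'. The exponent $c$ comes from compactness arguments and is not explicit. Finally, Theorem 3.2 bounds the number of evaluations, and not the arithmetic cost of the centroids or of the fixed point in Step 2.
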